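\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ltwo}{\mathrm{L}^2}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HH}{\mathbf{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{A short proof of the variance bound for\\ martingale control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a variance bound of Belomestny, Moulines and
Samsonov: for an Euler scheme with strongly monotone drift and step size
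$\gamma$, martingale control variates of Hermite order $K$ bring the variance of
an average over $n$ steps down to $O(\gamma^{K-2}/n)$, with or without truncation
in time. The proof consists of a telescoping sum, the chain rule for a single step
of the scheme, and Taylor's formula. It needs $K$ derivatives of the data instead
of $Kd$. A second telescoping sum improves the bound to $O(\gamma^{K-1}/n)$, and
we show that this order is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
Integrals with respect to the invariant law of a diffusion are often estimated by
averaging the integrand along an Euler scheme. A small step size $\gamma$ keeps
the bias low, but it makes successive states strongly correlated, and an average
over $n$ steps then typically has variance of order $1/(n\gamma)$. One remedy is
to subtract a control variate, that is, a centered random variable which
reproduces most of the fluctuations of the average.

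Martingales are a natural source of control variates for Markov processes, see
\citet{HG02}. For terminal functionals of discretized diffusions, \citet{BHNU18}
construct them by expanding each martingale increment in Hermite polynomials of
the noise. \citet{BMS22} extend this representation to general Markov chains and
apply it to additive functionals. Their main theorem on the resulting estimator
(Theorem~7 there) says that keeping the Hermite polynomials of degree at most $K$
in each variable leaves a variance of order at most $\gamma^{K-2}/n$. Their proof
differentiates the whole trajectory with respect to the noise. After a Gaussian
integration by parts and the Poincar\'e inequality on path space, it remains to
bound mixed derivatives, of order up to $Kd+1$, of the state at one time with
respect to the noise at two other times. This takes a long induction based on the
multivariate Fa\`a di Bruno formula.

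Here we prove the same theorem without differentiating the trajectory. Let $P$ be
the transition kernel and let $u_q=f+Pf+\dots+P^{q-1}f$. At each step, the control
variate removes from $u_q(X_l)$ its best polynomial approximation in the current
noise. What is left is no larger in $\Ltwo$ than a Taylor remainder, which is of
order $\gamma^{K/2}\sup\|D^Ku_q\|$. The recursion $u_{q+1}=f+Pu_q$ shows that
$\sup\|D^Ku_q\|$ is of order at most $1/\gamma$. Squaring gives $\gamma^{K-2}$.

The individual tools are known. The martingale decomposition through the functions
$u_q$ is classical, and \citet{DM19} combine it with Lipschitz estimates to bound
the variance of the plain Langevin average. On a finite horizon,
\citet[Theorem~5]{BHU16} control the error of the first-order Hermite control
variate by derivatives of a discrete value function. The one-step chain rule
estimate is used by \citet[proof of Theorem~2.1]{FLL18} for stochastic gradient
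descent on a finite horizon; we keep the contraction factor in its leading term,
which makes it uniform in time. Induction on the order of the derivative under
strong convexity is also standard, see for instance \citet{DDB20} for gradient
flows. Our contribution is to observe that these one-step estimates suffice for
every $K$.

With a short additional argument we also obtain the order $\gamma^{K-1}/n$. This
exponent was stated in an earlier arXiv version of \citet{BMS22} (Corollary~11
there), for the untruncated estimator with bounded $f$ and gradient drift, and
with convexity required only outside a compact set. The final version states
$\gamma^{K-2}/n$. We work with the strongly monotone drifts of the final version,
and otherwise refer to its numbering.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:repr} recalls the
martingale representation behind the method. Section~\ref{sec:gauss} defines the
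estimators and states the variance bounds, and Section~\ref{sec:proofs} contains
the proofs. The proof of the main theorem is Section~\ref{sec:proof-main} together
with Lemma~\ref{lem:step}.

\section{Setup}\label{sec:setup}
Let $(\xi_p)_{p\ge1}$ be i.i.d.\ random vectors with law $P_\xi$, let
$\G_p=\sigma(\xi_1,\dots,\xi_p)$, and let $\G_0$ be trivial. Given Borel maps
$\Phi_p$, consider the $\R^d$-valued chain
\begin{equation}\label{eq:chain}
X_p^x=\Phi_p(X_{p-1}^x,\xi_p),\qquad X_0^x=x .
\end{equation}
We write $X^y_{l,p}$ for the state at time $p$ of the same recursion started from
$y$ at time $l\le p$. The quantity whose variance we want to reduce is
\[
\pi_n^x(f)=\frac1n\sum_{p=1}^n f(X_p^x).
\]

\section{Martingale representation}\label{sec:repr}
Let $(\phi_k)_{k\ge0}$ be an orthonormal basis of $\Ltwo(P_\xi)$ with
$\phi_0\equiv1$. The control variates are motivated by the following expansion
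\citep[Theorem~1]{BMS22}. Our variance bounds do not rely on it, but we include
its proof, which is Parseval's identity applied to the increments of a Doob
martingale.

\begin{theorem}\label{thm:repr}
Let $f$ be bounded and Borel, $x\in\R^d$ and $0\le j<q$. Put
$a_{q,l,k}(y)=\E[f(X^y_{l-1,q})\phi_k(\xi_l)]$. Then, in $\Ltwo$,
\[
f(X_q^x)=\E[f(X_q^x)\mid\G_j]
+\sum_{k\ge1}\sum_{l=j+1}^q a_{q,l,k}(X^x_{l-1})\phi_k(\xi_l).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-repr}.
\end{proof}

Every term of the double sum is centered. Taking $j=0$, summing over $q\le n$ and
keeping finitely many $k$ therefore gives a control variate for $n\pi_n^x(f)$.

\section{Gaussian noise model}\label{sec:gauss}
We now specialize \eqref{eq:chain} to the Euler scheme
\begin{equation}\label{eq:euler}
X_p^x=X_{p-1}^x-\gamma b(X_{p-1}^x)+\sqrt\gamma\,Z_p,\qquad X_0^x=x,
\end{equation}
where $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\R^d$, with
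density $\varphi$. For $\kk\in\N_0^d$ put $\|\kk\|=\max_ik_i$. The normalized
Hermite polynomials are defined by
\begin{equation}\label{eq:hermite}
\HH_\kk\,\varphi=\frac{(-1)^{k_1+\dots+k_d}}{\sqrt{k_1!\cdots k_d!}}\,
\partial_1^{k_1}\cdots\partial_d^{k_d}\varphi .
\end{equation}
They form an orthonormal basis of $\Ltwo(\varphi)$, and those with $\|\kk\|\le K$
span the polynomials of degree at most $K$ in each variable. Fix an integer
$K\ge1$ and set
\[
\bar a_{r,\kk}(y)=\E[f(X_r^y)\HH_\kk(Z_1)],\qquad
A_{q,\kk}(y)=\sum_{r=1}^q\bar a_{r,\kk}(y).
\]
The estimator of \citet{BMS22} and its version truncated at lag $n_0$ are
\begin{align*}
\pi_n^{(x,K)}(f)&=\pi_n^x(f)-\frac1n\sum_{l=1}^n\sum_{0<\|\kk\|\le K}
A_{n-l+1,\kk}(X^x_{l-1})\HH_\kk(Z_l),\\
\pi_{n,n_0}^{(x,K)}(f)&=\pi_n^x(f)-\frac1n\sum_{l=1}^n\sum_{0<\|\kk\|\le K}
A_{(n-l+1)\wedge n_0,\kk}(X^x_{l-1})\HH_\kk(Z_l).
\end{align*}
Empty sums are zero, so a negative $n_0$ has the same effect as $n_0=0$. We make
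two assumptions.

\begin{assumption}\label{H:drift}
There are $m,L>0$ with $|b(y)-b(y')|\le L|y-y'|$ and
$(b(y)-b(y'))\cdot(y-y')\ge m|y-y'|^2$ for all $y,y'\in\R^d$.
\end{assumption}

\begin{assumption}\label{H:smooth}
The function $f$ and the components of $b$ are of class $C^K$, and their partial
derivatives of total order $1,\dots,K$ are bounded in absolute value by $C_f$ and
$C_b$, respectively.
\end{assumption}

From now on, $\lesssim$ denotes an inequality up to a factor depending only on
$d,K,m,L,C_f,C_b$. In particular, the factor is independent of $\gamma$, $x$ and
all time indices.

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{H}\ref{H:drift}} and \textup{\textbf{H}\ref{H:smooth}}. Let
$0<\gamma<m/L^2$, and let $n_0$ be an integer with
$n_0\ge K\log(1/\gamma)/(2m\gamma)$. Then for all $x\in\R^d$ and $n\ge1$,
\[
\Var\bigl[\pi_n^{(x,K)}(f)\bigr]\lesssim\frac{\gamma^{K-2}}n,\qquad
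\Var\bigl[\pi_{n,n_0}^{(x,K)}(f)\bigr]\lesssim\frac{\gamma^{K-2}}n .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

This contains both assertions of \citet[Theorem~7]{BMS22}. That theorem takes
$n_0=\lceil K\log(1/\gamma)/(2m\gamma)\rceil$, requires in addition
$\gamma<1/C_b$, and assumes bounds on all derivatives with multi-index
$0<\|\kk\|\le K$, a set which includes those in \textbf{H}\ref{H:smooth}. Note
that $f$ itself may be unbounded.

The same assumptions in fact give one more power of $\gamma$.

\begin{theorem}\label{thm:sharp}
Both bounds of Theorem~\ref{thm:main} hold with $\gamma^{K-1}$ in place of
$\gamma^{K-2}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-sharp}.
\end{proof}

\begin{remark}
Continuity of the derivatives of order $K$ is assumed only for convenience. If $f$
and $b$ are Lipschitz and the bounds in \textbf{H}\ref{H:smooth} hold for weak
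derivatives, then mollification preserves $m,L,C_f,C_b$ and approximates $f$ and
$b$ uniformly. For fixed $n$ and $\gamma$, the states $X_p^y$, $p\le n$, and the
Lipschitz functions $\bar a_{r,\kk}$, $r\le n$, are then approximated uniformly as
well. Hence the estimators converge in $\Ltwo$, and both theorems pass to the
limit.
\end{remark}

The exponent in Theorem~\ref{thm:sharp} cannot be increased, for any $K$.

\begin{example}
Let $d=1$, $b(y)=y$, $x=0$ and $0<\gamma<1$. Choose $f\in\{\pm\sin,\pm\cos\}$ with
$f^{(K+1)}=\cos$. With $\theta=1-\gamma$, the state
$X_r^y=\theta^ry+\sqrt\gamma\sum_{l=1}^r\theta^{r-l}Z_l$ is Gaussian with variance
$\sigma_r^2\le1/(2-\gamma)\le1$. Integrating by parts $K+1$ times in $Z_1$, using
\eqref{eq:hermite}, we get
\[
\bar a_{r,K+1}(y)=\frac{(\sqrt\gamma\,\theta^{r-1})^{K+1}}{\sqrt{(K+1)!}}\,
e^{-\sigma_r^2/2}\cos(\theta^ry).
\]
For $q\ge1/\gamma$ we have
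$\sum_{r=1}^q\theta^{(r-1)(K+1)}\ge(1-e^{-1})/((K+1)\gamma)$, so that
$A_{q,K+1}^2(y)\gtrsim\gamma^{K-1}$ for $|y|\le1$. Each $X^0_{l-1}$ lies in
$[-1,1]$ with probability at least $1/2$. If $n\ge2/\gamma$, then
$n-l+1\ge1/\gamma$ for at least half of the indices $l\le n$, and identity
\eqref{eq:var} below yields
\[
\Var\bigl[\pi_n^{(0,K)}(f)\bigr]\ge\frac1{n^2}\sum_{l=1}^n
\E\bigl[A^2_{n-l+1,K+1}(X^0_{l-1})\bigr]\gtrsim\frac{\gamma^{K-1}}n .
\]
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Notations}
We abbreviate $X_l=X_l^x$. The norm and the scalar product of $\Ltwo(\varphi)$ are
written $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. For a scalar or
vector-valued function $g$ on $\R^d$ and $j\ge1$, let
\[
[g]_j=\sup\bigl\{|D^jg(y)[v_1,\dots,v_j]|:\ y\in\R^d,\ |v_1|=\dots=|v_j|=1\bigr\}.
\]
By \textbf{H}\ref{H:smooth}, $[f]_j\lesssim1$ and $[b]_j\lesssim1$ for
$1\le j\le K$. For the scheme \eqref{eq:euler}, put
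\[
T(y)=y-\gamma b(y),\qquad Pg(y)=\E\,g(T(y)+\sqrt\gamma Z),\qquad
\rho=(1-2m\gamma+L^2\gamma^2)^{1/2}.
\]
Expanding $|T(y)-T(y')|^2$ and using \textbf{H}\ref{H:drift} shows that $T$ is
$\rho$-Lipschitz. Since $\gamma<m/L^2$, we have $\gamma\lesssim1$ and
\begin{equation}\label{eq:rho}
[T]_1\le\rho\le\sqrt{1-m\gamma}\le1-m\gamma/2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:repr}}\label{sec:proof-repr}
Let $Q_l(y)=\E f(X^y_{l,q})$, so that $Q_l(X_l)=\E[f(X_q)\mid\G_l]$. Then
$f(X_q)-\E[f(X_q)\mid\G_j]$ is the sum over $j<l\le q$ of the increments
$Q_l(X_l)-Q_{l-1}(X_{l-1})$. For fixed $y$, the coefficients of
$Q_l(\Phi_l(y,\cdot))$ in the basis $(\phi_k)$ are $Q_{l-1}(y)$ for $k=0$ and
$a_{q,l,k}(y)$ for $k\ge1$. Since $\xi_l$ is independent of $X_{l-1}$, Parseval's
identity gives
\[
\E\Bigl|Q_l(X_l)-Q_{l-1}(X_{l-1})-\sum_{k=1}^Na_{q,l,k}(X_{l-1})\phi_k(\xi_l)\Bigr|^2
=\E\sum_{k>N}a^2_{q,l,k}(X_{l-1}).
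\]
As $\sum_ka_{q,l,k}^2\le\|f\|_\infty^2$, the right-hand side tends to zero by
dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Let $u_q=\sum_{r=0}^{q-1}P^rf$, so that $u_0=0$ and $u_{q+1}=f+Pu_q$. Let $\Pi$ be
the orthogonal projection of $\Ltwo(\varphi)$ onto the span of
$\{\HH_\kk:\|\kk\|\le K\}$, and put
\[
h_{q,y}(z)=u_q(T(y)+\sqrt\gamma z),\qquad R_{q,y}=h_{q,y}-\Pi h_{q,y}.
\]

\paragraph{Step 1: the variance is a sum of projection errors.}
Conditioning on $Z_1$ in the definition of $\bar a_{r,\kk}$ gives
$\langle h_{q,y},\HH_\kk\rangle=A_{q,\kk}(y)$, and for $\kk=0$ this coefficient is
$Pu_q(y)$. Also $h_{q,X_{l-1}}(Z_l)=u_q(X_l)$. Hence, for $q\ge1$,
\[
R_{q,X_{l-1}}(Z_l)=f(X_l)+Pu_{q-1}(X_l)-Pu_q(X_{l-1})
-\sum_{0<\|\kk\|\le K}A_{q,\kk}(X_{l-1})\HH_\kk(Z_l).
\]
Take $q=n-l+1$ and sum over $l=1,\dots,n$. The terms containing $P$ telescope, and
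the total is $n\pi_n^{(x,K)}(f)-Pu_n(x)$. The left-hand sides are martingale
differences, because $R_{q,y}$ is orthogonal to the constants and $Z_l$ is
independent of $\G_{l-1}$. Therefore
\begin{equation}\label{eq:var}
\Var\bigl[\pi_n^{(x,K)}(f)\bigr]
=\frac1{n^2}\sum_{l=1}^n\E\,\|R_{n-l+1,X_{l-1}}\|_2^2 .
\end{equation}

\paragraph{Step 2: derivatives of $u_q$.}
We claim that
\begin{equation}\label{eq:uq}
\sup_{q\ge0}\,[u_q]_j\lesssim1/\gamma,\qquad 1\le j\le K .
\end{equation}
Suppose this is known for the orders $1,\dots,j-1$; for $j=1$ nothing is assumed.
By the chain rule (Lemma~\ref{lem:step}),
\[
[u_{q+1}]_j\le[f]_j+\rho\,[u_q]_j+c\gamma\sum_{i=1}^{j-1}[u_q]_i
\le\rho\,[u_q]_j+C
\]
with a constant $C\lesssim1$. Since $u_0=0$, we obtain
$[u_q]_j\le C/(1-\rho)\le2C/(m\gamma)$, which proves the claim.

\paragraph{Step 3: Taylor's formula.}
The Taylor polynomial $t$ of $h_{q,y}$ at $0$ of degree $K-1$ lies in the range of
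$\Pi$, and $|h_{q,y}(z)-t(z)|\le\gamma^{K/2}[u_q]_K|z|^K$. Since $\Pi h_{q,y}$ is
the point of that range closest to $h_{q,y}$,
\[
\|R_{q,y}\|_2^2\le\|h_{q,y}-t\|_2^2\le\gamma^K[u_q]_K^2\,\E|Z|^{2K}
\lesssim\gamma^{K-2}.
\]
Inserting this in \eqref{eq:var} proves the first bound.

\paragraph{Step 4: truncation.}
We may assume $n_0\ge0$. The case $j=1$ of Lemma~\ref{lem:step} gives
$[P^rf]_1\le\rho^r[f]_1$. So $g=h_{q,y}-h_{q\wedge n_0,y}$ satisfies
$[g]_1\le\sqrt\gamma\,[f]_1\rho^{n_0}/(1-\rho)$. By Bessel's inequality for
$g-g(0)$ and by \eqref{eq:rho},
\[
\sum_{0<\|\kk\|\le K}\bigl(A_{q,\kk}(y)-A_{q\wedge n_0,\kk}(y)\bigr)^2
\le\|g-g(0)\|_2^2\le d\,[g]_1^2\lesssim\rho^{2n_0}/\gamma .
\]
The definition of $\rho$, the condition on $n_0$ and the inequality
$\gamma\log(1/\gamma)\le1$ give
\[
\rho^{2n_0}\le e^{-(2m\gamma-L^2\gamma^2)n_0}
\le\gamma^K\exp\Bigl(\frac{KL^2}{2m}\,\gamma\log\frac1\gamma\Bigr)\lesssim\gamma^K .
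\]
Thus $n\bigl(\pi_{n,n_0}^{(x,K)}(f)-\pi_n^{(x,K)}(f)\bigr)$ is a sum of $n$
martingale differences, each with second moment $\lesssim\gamma^{K-1}$, and
\begin{equation}\label{eq:trunc}
\Var\bigl[\pi_{n,n_0}^{(x,K)}(f)-\pi_n^{(x,K)}(f)\bigr]\lesssim\gamma^{K-1}/n .
\end{equation}
As $\gamma\lesssim1$, the second bound follows from the first. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof-sharp}
By \eqref{eq:trunc} it suffices to treat $\pi_n^{(x,K)}(f)$, and only Step~3 has
to change. As in \citet{BMS22}, we start with a Gaussian integration by parts.
Write $h=h_{q,y}$ and let $\ee_i$ be the $i$th coordinate vector. If $k_i>K$, then
by \eqref{eq:hermite}
\[
\langle h,\HH_\kk\rangle=\sqrt{(k_i-K)!/k_i!}\;
\langle\partial_i^Kh,\HH_{\kk-K\ee_i}\rangle .
\]
There are no boundary terms, since $h$ and its first $K$ derivatives grow at most
linearly. The square root is at most $1$ and $\kk-K\ee_i\ne0$, so Parseval's
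identity gives
\begin{equation}\label{eq:ibp}
\|R_{q,y}\|_2^2\le\sum_{i=1}^d\sum_{\kk:\,k_i>K}\langle h,\HH_\kk\rangle^2
\le\sum_{i=1}^d\Var\bigl[\partial_i^Kh(Z)\bigr]
=\gamma^K\sum_{i=1}^d\Var\bigl[(\partial_i^Ku_q)(X_1^y)\bigr].
\end{equation}

Fix $i$, and put $w_q=\partial_i^Ku_q$ and $V_q(y)=\Var[w_q(X_1^y)]$. Apply
\eqref{eq:chainrule} to $g=u_q$ with $j=K$ and $v_1=\dots=v_K=\ee_i$. The matrix
$J=DT(y)$ satisfies $|J\ee_i|\le1$ and $|J\ee_i-\ee_i|\le L\gamma$. Replacing the
$K$ arguments $J\ee_i$ by $\ee_i$, one at a time, therefore costs at most
$KL\gamma[u_q]_K$. With $u_{q+1}=f+Pu_q$ and \eqref{eq:uq}, this gives
\[
|w_{q+1}-Pw_q|\lesssim[f]_K+\gamma\sum_{j=1}^K[u_q]_j\lesssim1,
\qquad |w_{q+1}+Pw_q|\lesssim1/\gamma .
\]
Multiplying the two bounds, we find a constant $C\lesssim1$ such that
\[
V_q=P(w_q^2)-(Pw_q)^2\le P(w_q^2)-w_{q+1}^2+C/\gamma .
\]
Let $s_l=\E\,w_{n-l+1}^2(X_l)$ for $0\le l\le n$. The last inequality shows that
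$\E\,V_{n-l+1}(X_{l-1})\le s_l-s_{l-1}+C/\gamma$. Since $s_0\ge0$ and
$w_1=\partial_i^Kf$,
\[
\sum_{l=1}^n\E\,V_{n-l+1}(X_{l-1})\le s_n+Cn/\gamma\le C_f^2+Cn/\gamma
\lesssim n/\gamma .
\]
Together with \eqref{eq:var} and \eqref{eq:ibp}, this yields
$\Var[\pi_n^{(x,K)}(f)]\lesssim\gamma^{K-1}/n$. \qed

\subsection{Auxiliary lemma}
\begin{lemma}\label{lem:step}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $c\lesssim1$
with the following property. If $g\in C^K(\R^d)$ and $[g]_1,\dots,[g]_K$ are
finite, then $Pg\in C^K(\R^d)$ and, for $1\le j\le K$,
\begin{equation}\label{eq:onestep}
[Pg]_j\le\rho\,[g]_j+c\gamma\sum_{i=1}^{j-1}[g]_i .
\end{equation}
More precisely, for $y\in\R^d$, $J=DT(y)$ and unit vectors $v_1,\dots,v_j$,
\begin{equation}\label{eq:chainrule}
\bigl|D^j(Pg)(y)[v_1,\dots,v_j]-\E\,D^jg(X_1^y)[Jv_1,\dots,Jv_j]\bigr|
\le c\gamma\sum_{i=1}^{j-1}[g]_i .
\end{equation}
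\end{lemma}
\begin{proof}
Differentiate $y\mapsto g(T(y)+\sqrt\gamma z)$ along $v_1,\dots,v_j$ in turn. Each
differentiation either falls on $g$ and creates a new argument $Jv_s$, or falls on
an argument already present. The result is a sum of at most $j!$ terms
\[
D^ig(T(y)+\sqrt\gamma z)[\tau_1,\dots,\tau_i],
\]
where $\tau_1,\dots,\tau_i$ are derivatives of $T$ at $y$ along unit vectors, of
positive orders adding up to $j$. Exactly one term has $i=j$, and its arguments are
$Jv_1,\dots,Jv_j$. Every other term contains a derivative of $T$ of order at least
two. Since $[T]_1\le1$ and $[T]_a=\gamma[b]_a\lesssim\gamma\lesssim1$ for
$2\le a\le K$, such a term has absolute value $\lesssim\gamma[g]_i$, with $i<j$.

The function $g$ grows at most linearly, and all the terms above are bounded and
continuous in $(y,z)$. We may therefore differentiate under the expectation, which
proves that $Pg\in C^K$ and gives \eqref{eq:chainrule}. Finally,
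\eqref{eq:onestep} follows because $|Jv_s|\le\rho\le1$.
\end{proof}

\begin{thebibliography}{7}

\bibitem[Belomestny et~al.(2016)]{BHU16}
D.~Belomestny, S.~H\"afner, and M.~Urusov.
\newblock Regression-based variance reduction approach for strong approximation
schemes.
\newblock arXiv:1612.03407, 2016.

\bibitem[Belomestny et~al.(2018)]{BHNU18}
D.~Belomestny, S.~H\"afner, T.~Nagapetyan, and M.~Urusov.
\newblock Variance reduction for discretised diffusions via regression.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 458:393--418,
2018. arXiv:1510.03141.

\bibitem[Belomestny et~al.(2022)]{BMS22}
D.~Belomestny, E.~Moulines, and S.~Samsonov.
\newblock Variance reduction for additive functionals of Markov chains via
martingale representations.
\newblock \emph{Statistics and Computing}, 32(1):16, 2022. arXiv:1903.07373.
\newblock The earlier arXiv version mentioned in the text is titled \emph{Variance
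reduction for MCMC algorithms via martingale representations}.

\bibitem[Dieuleveut et~al.(2020)]{DDB20}
A.~Dieuleveut, A.~Durmus, and F.~Bach.
\newblock Bridging the gap between constant step size stochastic gradient descent
and Markov chains.
\newblock \emph{Annals of Statistics}, 48(3), 2020. arXiv:1707.06386.

\bibitem[Durmus and Moulines(2019)]{DM19}
A.~Durmus and E.~Moulines.
\newblock High-dimensional Bayesian inference via the unadjusted Langevin
algorithm.
\newblock \emph{Bernoulli}, 25(4A), 2019. arXiv:1605.01559.

\bibitem[Feng et~al.(2018)]{FLL18}
Y.~Feng, L.~Li, and J.-G. Liu.
\newblock Semi-groups of stochastic gradient descent and online principal
component analysis: properties and diffusion approximations.
\newblock \emph{Communications in Mathematical Sciences}, 16(3), 2018.
arXiv:1712.06509.

\bibitem[Henderson and Glynn(2002)]{HG02}
S.~G. Henderson and P.~W. Glynn.
\newblock Approximating martingales for variance reduction in Markov process
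simulation.
\newblock \emph{Mathematics of Operations Research}, 27(2):253--271, 2002.

\end{thebibliography}

\end{document}
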